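# Data-Enabled Extremum Seeking: Global Convergence and the Exact Data Complexity of Dither-Free Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract:** Data-Enabled Extremum Seeking (DEES) replaces the dither by a stored record of cost values. The convergence theorem of Poveda, Vamvoudakis and Benosman asks for a rank condition on this record and a slow optimizer. We show that the rank condition is insufficient, and we replace it by a density condition. For a $C^1$ convex cost on a convex body and a sufficiently dense record, the original learning law, with regressors built from the sample locations, reaches any prescribed neighborhood of the optimizers from all initial weights and for all gains. We then consider all feedbacks that are dither-free, in the sense that they admit a solution at rest. For $\mu$-strongly convex, $L$-smooth costs on a ball of radius $R$ in $\mathbb R^n$, let $N$ be the least number of exact samples, placed in advance, with which such a feedback guarantees asymptotic error at most $\nu<R$. With $\kappa=L/\mu>1$, we prove that $N\in\{n,n+1\}$ if $\nu>R(\kappa-1)/(\kappa+1)$, and that otherwise $N^{1/n}\to\frac{\kappa-1}{2\sqrt\kappa}\sqrt{R^2/\nu^2-1}$ as $n\to\infty$.

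**Keywords:** Extremum seeking, concurrent learning, sample complexity.

## 1. INTRODUCTION

Extremum seeking (ES) optimizes a cost that can be measured but has no available model. Classical schemes obtain gradient information from a persistent dither (Krstić and Wang, 2000), and more recent ones let the dither decay (Yilmaz et al., 2024). When probing is undesirable, one would like past measurements to do this work instead.

Poveda et al. (2019) proposed such a scheme, based on the concurrent learning of Chowdhary and Johnson (2010). Their Theorem 7 asserts semi-global practical convergence when the record satisfies a rank condition, the basis is large, and the optimizer is slow. Poveda et al. (2021) extended the approach to dynamic plants and networks. Weekers et al. (2023) use kernel models and collect new samples when needed. Eising and Cortés (2023) certify suboptimality from data for costs in the span of a known basis.

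Related questions have been studied in optimization and approximation. Akhavan et al. (2024) give minimax rates for locating a minimizer from passive noisy samples, and Babenko et al. (2010) relate the recovery of twice-differentiable functions to coverings. For smooth strongly convex costs, Drori and Taylor (2022) find the exact error of sequential gradient queries in high dimension, and Wu et al. (2026) treat sequential value queries. Diakonikolas and Guzmán (2020) prove lower bounds for parallel queries. To our knowledge, the exact exponential size of the record needed for a given accuracy has not been determined, with or without feedback.

This paper makes three contributions for static maps.

1. We show that Theorem 7 of Poveda et al. (2019) fails as stated (Proposition 3). With a dense record and suitable regressors, we obtain its conclusion globally, without time-scale separation, and under small noise (Theorem 9).
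2. On smooth strongly convex costs and for every sufficiently dense exact record, the resulting error has the best order that any dither-free feedback can achieve (Theorem 10).
3. For smooth strongly convex costs on a ball, we find the exact exponential growth rate in the dimension of the required number of exact samples, at every accuracy (Theorem 13). For fine accuracies, the rate extends to general convex bodies (Corollary 14).

Our lower bounds allow the controller to use the current measurement. They concern samples placed in advance and the worst case over initial states.

Section 2 fixes notation. Section 3 contains the convergence results, Section 4 the exact data complexity, and Section 5 concludes.

## 2. PRELIMINARIES AND NOTATION

We write $\mathbb B$ for the closed unit ball, $e_i$ for the standard basis vectors, $|x|_{\mathcal A}$ for the distance to a set, and $P_K$ for the projection onto $K$. UGAS abbreviates uniform global asymptotic stability. A solution is complete if it is defined for all $t\ge0$.

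For $0<\mu<L$, let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions on $\mathbb R^n$ with $L$-Lipschitz gradient. Its members satisfy (Nesterov, 2004, Thm. 2.1.12)

$$(L+\mu)\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge|\nabla f(x)-\nabla f(x')|^2+\mu L|x-x'|^2.\tag{1}$$

We also use the following fact (Rockafellar and Wets, 1998, Props. 11.3 and 12.60). If $\Psi$ is proper, closed and $(1/\ell)$-strongly convex, then $x\mapsto\max_{x'}\{\langle x',x\rangle-\Psi(x')\}$ is convex. Its gradient is the unique maximizer and is $\ell$-Lipschitz.

## 3. EXTREMUM SEEKING FROM RECORDED DATA

The goal is to minimize an unknown cost $f$ over $K\subset\mathbb R^n$. Let $\mathcal A$ be the set of minimizers, written $\{x^*\}$ when it is a singleton.

**Assumption 1.** The set $K$ is compact and convex with nonempty interior. The cost $f$ is convex and $C^m$, $m\ge1$, on an open set containing $K$. □

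Apart from the nonempty interior, the case $m=1$ is the setting of Poveda et al. (2019). Let $D$ be the diameter of $K$, let $r\le1$ be the radius of some ball in $K$, and let $\omega$ be the modulus of continuity on $K$ of the $m$-th derivative of $f$. In this section, $C$ denotes constants that depend only on $K$ and $m$.

### 3.1 Feedback Structure

The record consists of values $y_k$ measured at the points $x_k$ of a finite set $X\subset K$. Its *fill distance* is $h_X:=\max_{x\in K}|x|_X$. The current measurement $y(t)$ is a measurable signal. We allow errors $|y_k-f(x_k)|\le\delta$ and $|y(t)-f(x(t))|\le\delta$.

A DEES algorithm with regressor $\phi:K\to\mathbb R^p$ has the form

$$\dot{\hat w}=F_w(\hat w,\phi(x),y),\qquad \dot z=\varepsilon F_z(\nabla\phi(x)^\top\hat w,z),\quad z=(x,s)\in C_z.\tag{2}$$

Writing $(x_0,y_0):=(x(t),y(t))$, the learning law of Poveda et al. (2019) is

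$$F_w=-\alpha\sum_{k\ge0}\frac{\phi(x_k)\,(\hat w^\top\phi(x_k)-y_k)}{(1+|\phi(x_k)|^2)^2}.\tag{3}$$

We keep items (a)–(c) of their assumption on the optimizer.

**Assumption 2.** The map $F_z$ is continuous and $C_z=K\times S$ is compact. For some nonempty compact $\mathcal S\subset S$, the set $\mathcal A\times\mathcal S$ is UGAS for $\dot z=F_z(\nabla f(x),z)$, $z\in C_z$. □

Their main example, which leaves $K$ forward invariant, is

$$\dot x=\varepsilon\big[P_K(x-\nabla\phi(x)^\top\hat w)-x\big].\tag{4}$$

### 3.2 Learning under a Rank Condition

The rank condition requires the recorded vectors $\phi(x_k)$ to span $\mathbb R^p$. Theorem 7 of Poveda et al. (2019) claims that, given $\Delta>\nu>0$, this condition makes all solutions with initial weight error at most $\Delta$ settle in $\mathcal A+\nu\mathbb B$, once $p$ is large and $\varepsilon$ is small.

**Proposition 3.** Let $K=[-1,1]$, let $\phi$ consist of the first $p$ orthonormal Legendre polynomials, and take the Legendre coefficients of $f$ as ideal weights. There is a smooth strongly convex $f$ with $x^*\ne0$ such that the following holds. For every $p\ge3$ there is an exact record satisfying the rank condition for which (3)–(4), for all $\alpha,\varepsilon>0$, has an equilibrium with $x=0$ and weight error at most $1$. □

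*Proof:* Take $f(x)=x^2+\beta(x)$, where $\beta$ is smooth, is supported in $[-\frac12,\frac12]$, and satisfies $|\beta|,|\beta''|\le1$ and $\beta(0)=0\ne\beta'(0)$. Then $x^*\neq0$. Any $p$ distinct samples in $[\frac12,1]$ satisfy the rank condition. Let $\hat w$ be the coefficient vector of $x^2$. This model is exact at the samples and at $0$, and its derivative vanishes at $0$. Hence $(\hat w,0)$ is an equilibrium. By Bessel's inequality the weight error is at most $\|\beta\|_{L^2}\le1$. ■

The original argument divides the approximation error by the least eigenvalue of the data matrix, and this eigenvalue also depends on $p$.

### 3.3 Learning with Space-Filling Data

We construct regressors whose data matrix is the identity. The tools, local polynomial reproduction and a partition of unity, are standard (Wendland, 2005).

**Lemma 4.** There is $h_0\in(0,1]$, depending only on $K$ and $m$, with the following property. Let $h_X\le h\le h_0$, and let $\{x_1,\dots,x_p\}$ be a maximal subset of $X$ with pairwise distances at least $h$. Then there is a regressor $\phi$, smooth near $K$ and independent of $f$, such that for all $x\in K$:

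(a) $\phi(x_k)=e_k$ for $k=1,\dots,p$;

(b) $\sum_kq(x_k)\phi_k(x)=q(x)$ for every polynomial $q$ of degree at most $m$;

(c) $|w^\top\phi(x)|+h|\nabla\phi(x)^\top w|\le C\max\{|w_k|:|x_k-x|\le Ch\}$ for all $w\in\mathbb R^p$. □

*Proof:* By maximality, every point of $K$ is within $2h$ of some $x_k$.

*Step 1:* Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $2\mathbb B$ and is supported in the interior of $3\mathbb B$. Put

$$\theta_j(x)=\chi\Big(\frac{x-x_j}{h}\Big)\prod_{k\ne j}\Big[1-\chi\Big(\frac{6(x-x_k)}{h}\Big)\Big],\qquad \psi_j=\frac{\theta_j}{\sum_i\theta_i}.$$

If $x_j$ is nearest to $x\in K$, then $|x-x_k|\ge h/2$ for $k\ne j$, so $\theta_j(x)=1$. The denominator is therefore at least $1$ on $K$. By separation, at any point at most one factor of the product over $k$ differs from $1$, and at most $7^n$ of the $\theta_j$ are nonzero. Thus $|\nabla\psi_j|\le C/h$ on $K$. Also $\psi_j(x_k)=0$ for $k\neq j$, so $\psi_j(x_j)=1$.

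*Step 2:* Fix a set $Z\subset\mathbb B$ that is unisolvent for degree $m$. By continuity there is $\eta_0\in(0,1]$ such that moving its points by at most $\eta_0$ preserves unisolvence, with uniformly bounded Lagrange coefficients. Set $h_0=\eta_0r/2$.

The set $x_j+(h/h_0)(K-x_j)\subset K$ contains a ball of radius $2h/\eta_0$. Scale $Z$ into this ball and replace each of its points by some $x_k$ within distance $2h$. The resulting nodes are unisolvent and lie within $Ch$ of $x_j$. Let $I_jw$ be the polynomial interpolating the entries of $w$ at these nodes. By scaling, on $x_j+3h\mathbb B$ the quantity $|I_jw|+h|\nabla I_jw|$ is at most $C$ times the largest modulus of these entries.

*Step 3:* Define $\phi$ by

$$w^\top\phi(x)=\sum_j\psi_j(x)\big[w_j+I_jw(x)-I_jw(x_j)\big].$$

At $x=x_k$ this equals $w_k$, which is (a). If $w_k=q(x_k)$ for all $k$, each bracket equals $q(x)$, which is (b). The bounds of Steps 1 and 2 give (c). ■

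With this regressor, (3) uses only the retained samples. Let $Y=(y_1,\dots,y_p)^\top$.

**Lemma 5.** Under Assumption 1, with the regressor of Lemma 4, for every $\alpha>0$ and every continuous path $x(\cdot)$ in $K$, the law (3) gives

$$|\nabla\phi(x(t))^\top\hat w(t)-\nabla f(x(t))|\le C\Big[e^{-\alpha t/4}\frac{|\hat w(0)-Y|}{h}+h^{m-1}\omega(h)+\frac\delta h\Big].\tag{5}$$

□

*Proof:* Fix $x\in K$ and let $q$ be the Taylor polynomial of $f$ of degree $m$ at $x$. Since $K$ is convex, $\omega$ is subadditive. Hence $|y_k-q(x_k)|\le Ch^m\omega(h)+\delta$ whenever $|x_k-x|\le Ch$. Properties (b) and (c) yield

$$|Y^\top\phi(x)-f(x)|+h|\nabla\phi(x)^\top Y-\nabla f(x)|\le C(h^m\omega(h)+\delta).\tag{6}$$

In particular, $d:=Y^\top\phi(x)-y$ satisfies $|d|\le E:=C(h^m\omega(h)+\delta)$. Put $\tilde w=\hat w-Y$ and $u=\tilde w^\top\phi(x)$. By (a),

$$\dot{\tilde w}=-\frac\alpha4\tilde w-\alpha\frac{\phi(x)(u+d)}{(1+|\phi(x)|^2)^2}.$$

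Since $-u(u+d)\le d^2/4$, we get $\frac{d}{dt}|\tilde w|^2\le-\frac\alpha2(|\tilde w|^2-E^2)$. Therefore $|\tilde w(t)|\le e^{-\alpha t/4}|\tilde w(0)|+E$. Applying (c) to $\tilde w$ and adding (6) proves (5). ■

The speed of $x$ does not appear in (5). This is why no time-scale separation will be needed.

### 3.4 Robustness of the Optimization Dynamics

The next lemma is a standard consequence of UGAS (cf. Goebel et al., 2012, Ch. 7).

**Lemma 6.** Under Assumptions 1 and 2, for each $\nu>0$ there are $\bar d,\tau>0$ such that every solution of $\dot z=F_z(\nabla f(x)+d(t),z)$, $z\in C_z$, with $\sup|d|\le\bar d$ satisfies $|x(t)|_{\mathcal A}\le\nu$ for all $t\ge\tau$ in its domain. □

*Proof:* Choose $\tau$ so that all unperturbed solutions satisfy $|x(\tau)|_{\mathcal A}\le\nu/2$. Suppose no $\bar d$ works. After time shifts we obtain solutions on $[0,\tau]$ with $\sup|d|\to0$ and $|x(\tau)|_{\mathcal A}>\nu$. They are uniformly Lipschitz in the compact set $C_z$, so a subsequence converges uniformly. By continuity the limit is an unperturbed solution with $|x(\tau)|_{\mathcal A}\ge\nu$, a contradiction. ■

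### 3.5 Dither-Free Feedback

To discuss optimality we need a class of competitors. All statements about this class assume exact measurements.

**Definition 7.** Fix a class $\mathcal F$ of costs and a finite set $X\subset K$. A *feedback* is a system

$$\dot\xi=\Gamma(\xi,f(x)),\qquad x=H(\xi)\in K,\qquad\xi\in\Xi,$$

of any finite dimension, where $(\Xi,\Gamma,H)$ may depend arbitrarily on $f|_X$ but not otherwise on $f$. It is *dither-free* if, for each $f\in\mathcal F$, some complete solution has constant output $x(t)\equiv\bar x$. We call $\bar x$ a *rest point* for $f$. The *accuracy* of the feedback is the supremum of $\limsup_{t\to\infty}|x(t)|_{\mathcal A}$ over all $f\in\mathcal F$ and all complete solutions. □

**Lemma 8.** (a) Suppose that, for each $f\in\mathcal F$, the closed-loop vector field is continuous, and there is a nonempty compact convex $\Omega\subset\Xi$ from each point of which some complete solution stays in $\Omega$. Then the feedback is dither-free.

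(b) If $\bar x$ is a rest point for $f$, and $g\in\mathcal F$ agrees with $f$ on $X\cup\{\bar x\}$, then the accuracy is at least the distance from $\bar x$ to the minimizers of $g$. □

*Proof:* Part (a) is the classical equilibrium theorem of viability theory (Aubin, 1991). Let $V$ be the vector field. Brouwer's theorem gives a point $\xi=P_\Omega(\xi+V(\xi))$. Then $\langle V(\xi),\xi(t)-\xi\rangle\le0$ along a solution from $\xi$ that stays in $\Omega$. Dividing by $t$ and letting $t\downarrow0$ gives $V(\xi)=0$. For (b), the solution at rest for $f$ is also a solution for $g$. ■

In particular, (3)–(4) is dither-free for any $C^2$ regressor satisfying the rank condition, because the product of a large ball and $K$ is invariant.

### 3.6 Main Results

**Theorem 9. (Global Convergence for All Gains)** Suppose that Assumptions 1 and 2 hold. For each $\nu>0$ there are $h^*,\delta^*,\tau>0$ with the following property. Let $h_X\le h\le h^*$ and $\delta\le\delta^*h$, and use the regressor of Lemma 4. Then, for all $\alpha,\varepsilon>0$, every solution of (2)–(3) satisfies $x(t)\in\mathcal A+\nu\mathbb B$ at all times in its domain with

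$$t\ \ge\ \frac4\alpha\ln\Big(1+\frac{|\hat w(0)-Y|}{\delta^*h}\Big)+\frac\tau\varepsilon.\tag{7}$$

For the optimizer (4), all maximal solutions are complete. □

*Proof:* Take $\bar d,\tau$ from Lemma 6 and $C$ from (5). Set $\delta^*=\bar d/(3C)$, and choose $h^*\le h_0$ with $\omega(h^*)\le\delta^*$. Once $t$ reaches the first summand of (7), each of the three terms in (5) is at most $\bar d/3$. Lemma 6, applied from that moment in the time scale $\varepsilon t$, proves the bound. Under (4), $K$ is invariant and $\hat w$ is bounded, which gives completeness. ■

Theorem 9 needs a dense record, and the next result shows that this cannot be avoided. Let $\mathcal G_m$ be the class of $f\in C^{m+1}(\mathbb R^n)$ with $\frac12I\preceq\nabla^2f\preceq\frac32I$ whose derivative of order $m+1$ has operator norm at most $2$.

**Theorem 10. (Optimal Order for Every Record)** Let $K$ be as in Assumption 1. There are $c_1,c_2>0$, depending only on $K$ and $m$, such that for every finite nonempty $X\subset K$:

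(a) every dither-free feedback on $\mathcal G_m$ has accuracy at least $c_1h_X^m$;

(b) if $h_X\le h_0$, then (3)–(4), with the regressor of Lemma 4 and $h=h_X$, has accuracy at most $c_2h_X^m$ on $\mathcal G_m$ for all $\alpha,\varepsilon>0$. □

*Proof:* (a) We use the bump argument of optimal recovery (Novak, 1988), centered at a rest point. Choose $x'\in K$ with $|x'|_X=h_X$. The set $x'+\frac{h_X}{2D}(K-x')\subset K$ contains no sample, and it contains a ball $o+2\rho\mathbb B$ with $\rho=rh_X/(4D)\le1$. Let $\bar x$ be a rest point for $f_0=\frac12|x-o|^2$. If $|\bar x-o|\ge\rho$, the accuracy is at least $\rho\ge\rho^m$.

Otherwise, fix a smooth $\beta$ supported in $\mathbb B$, with $\beta(0)=0$, $\nabla\beta(0)\ne0$, and derivatives up to order $m+1$ bounded by $\frac12$. The costs

$$f_\pm(x)=f_0(x)\pm\rho^{m+1}\beta\big((x-\bar x)/\rho\big)$$

belong to $\mathcal G_m$ and agree with $f_0$ on $X\cup\{\bar x\}$. For one of the signs, $|\nabla f_\pm(\bar x)|\ge\rho^m|\nabla\beta(0)|$. The minimizer of that cost is either at distance at least $\rho$ from $\bar x$, or interior to $K$. In the second case the gradient vanishes there, so its distance from $\bar x$ is at least $\frac23\rho^m|\nabla\beta(0)|$. Lemma 8(b) gives the claim.

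(b) The map $x\mapsto P_K(x-\nabla f(x))$ is $\frac12$-Lipschitz and fixes $x^*$. If $d$ denotes the gradient error, then $\frac{d}{dt}|x-x^*|\le\varepsilon(|d|-\frac12|x-x^*|)$ almost everywhere. Now use (5) with $\delta=0$ and $\omega(h)\le2h$. ■

## 4. APPLICATION: EXACT DATA COMPLEXITY FOR STRONGLY CONVEX COSTS

The constants in Theorem 10 depend on the dimension, so that theorem does not determine the size of the record in high dimension. We now determine it for $\mathcal F_{\mu,L}$. Put

$$\kappa=\frac L\mu,\qquad \ell=L-\mu,\qquad \gamma=\frac{2\mu L}{L+\mu},\qquad c=\frac{\kappa-1}{2\sqrt\kappa}=\frac{\ell}{2\sqrt{\mu L}}.$$

Let $N(\nu,K)$ be the least size of a set $X\subset K$ for which some dither-free feedback has accuracy at most $\nu$ on $\mathcal F_{\mu,L}$.

### 4.1 An Optimal DEES Algorithm

**Lemma 11.** Let $K\subset R\mathbb B$ be a convex body, $\sigma\ge0$ and $h>0$. Suppose that $q_1,\dots,q_M\in\operatorname{int}K$ satisfy

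$$\min_j|x-q_j|^2<\sigma^2|x|^2+h^2\quad\text{for all }x\in K.\tag{8}$$

If $\nu^2>c^2(\sigma^2R^2+h^2)/(1+c^2\sigma^2)$, then $N(\nu,K)\le(n+1)M$. This bound is achieved by an algorithm of the form (2) with the optimizer (4) and $p=n$. □

*Proof: Step 1:* Let $f\in\mathcal F_{\mu,L}$, $x\in K$, $q\in\mathbb R^n$ and $u=\nabla f(q)-\nabla f(x^*)$. Since $\langle\nabla f(x^*),x-x^*\rangle\ge0$, inequality (1) gives

$$\begin{aligned}(L+\mu)\langle\nabla f(q),x-x^*\rangle&\ge|u|^2+(L+\mu)\langle u,x-q\rangle+\mu L|q-x^*|^2\\&\ge\mu L|q-x^*|^2-\tfrac14(L+\mu)^2|x-q|^2.\end{aligned}$$

Use $(L+\mu)^2=4\mu L(1+c^2)$ and expand $|q-x^*|^2$ around $x$. The result is

$$\langle\nabla f(q)+\gamma(x-q),\,x-x^*\rangle\ge\frac\gamma2\big(|x-x^*|^2-c^2|x-q|^2\big).\tag{9}$$

*Step 2:* Record $f$ at $q_j$ and at $q_j+\tau e_i$, $i=1,\dots,n$, with $\tau>0$ so small that these points lie in $K$. The forward-difference gradients $g_j$ satisfy $|g_j-\nabla f(q_j)|\le\sqrt nL\tau/2$.

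Let $\psi_j(x)$ be proportional to $\max\{0,\sigma^2|x|^2+h^2-|x-q_j|^2\}$, normalized to sum to $1$. By (8) these weights are well defined and Lipschitz on $K$. Define

$$G(x)=\sum_j\psi_j(x)\big[g_j+\gamma(x-q_j)\big]+\gamma c^2\sigma^2x.$$

Average (9) with the weights $\psi_j$ and use $2\langle x,x-x^*\rangle=|x|^2+|x-x^*|^2-|x^*|^2$. The terms in $|x|^2$ cancel. With $V=|x-x^*|^2$, we obtain

$$2\langle G(x),x-x^*\rangle\ge\gamma(1+c^2\sigma^2)V-\gamma c^2(\sigma^2R^2+h^2)-\sqrt nL\tau D.\tag{10}$$

*Step 3:* Take $\phi(x)=x$, a gain $\eta>0$, and the dynamics

$$\dot{\hat w}=\eta G(x)-\hat w,\qquad \dot x=\varepsilon\big[P_K(x-\hat w)-x\big].\tag{11}$$

The set $(\eta\max_K|G|)\mathbb B\times K$ is invariant, so (11) is dither-free by Lemma 8(a). Write $\hat w=\eta(G(x)+d)$. Then $\dot d=-d-\frac{d}{dt}G(x)$ almost everywhere, and $|\dot x|\le\varepsilon D$. Hence $\limsup|d|\le\varepsilon D\operatorname{Lip}(G)$. Because $P_K$ is nonexpansive,

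$$\dot V\le\varepsilon\big(|P_K(x-\hat w)-x^*|^2-V\big)\le\varepsilon\big(|\hat w|^2-2\langle\hat w,x-x^*\rangle\big).$$

Together with (10), this gives

$$\frac{\dot V}{\varepsilon\eta}\le-\gamma(1+c^2\sigma^2)V+\gamma c^2(\sigma^2R^2+h^2)+\sqrt nL\tau D+2D|d|+\eta|G+d|^2.$$

Choose $\tau$ small, independently of $f$. Then choose $\varepsilon$ and $\eta$ small in terms of $G$, which the record determines. The last three terms are then eventually smaller than any prescribed amount, and the strict inequality assumed for $\nu$ gives $\limsup V\le\nu^2$. ■

### 4.2 Costs Hidden in a Cylinder

**Lemma 12.** Let $2\le k<n$ and write $x=(a,b)\in\mathbb R^k\times\mathbb R^{n-k}$ in any orthonormal coordinates. Suppose that $K\supset\rho\mathbb B\times\{b_0\}$ and that every sample satisfies $|b-b_0|\ge\rho/c$. Then every dither-free feedback on $\mathcal F_{\mu,L}$ has accuracy at least $(1-5k^{-1/3})\rho$. □

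*Proof:* Translate so that $b_0=0$, and put $h=\rho/c$. Note that $\ell h^2/4=\mu L\rho^2/\ell$.

*Step 1:* We define a family of costs through their conjugates, a device from smooth convex interpolation (Taylor et al., 2017; Drori and Taylor, 2022). For $v\in\mathbb R^k$ with $v\ge0$ and $|v|=\rho$, let

$$f_v(x)=\frac\mu2|x|^2+\max_{a'\le0,\ b'}\Big\{\langle a',a\rangle+\langle b',b\rangle-\frac{|a'|^2+|b'|^2}{2\ell}-\max\{Q_1,Q_2\}\Big\},$$

where vector inequalities are componentwise and

$$Q_1=\frac h2|b'|,\qquad Q_2=\frac L\ell\big(\mu\rho^2+\langle a',v\rangle\big).$$

By Section 2, $f_v\in\mathcal F_{\mu,L}$, and $\nabla f_v(x)$ is $\mu x$ plus the maximizer. For fixed $x$ the maximizers are bounded uniformly in $v$, so $f_v(x)$ is continuous in $v$.

Deleting one of $Q_1,Q_2$ can only increase the objective. A maximizer of the relaxed problem is therefore the true maximizer if the retained term is at least the deleted one there. We establish three properties.

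(i) *If $|b|\ge h$, then $f_v(x)$ does not depend on $v$.* Delete $Q_2$. The maximizer is $a'=\ell\min\{a,0\}$, $b'=\ell(|b|-h/2)\,b/|b|$. At this point $Q_1\ge\ell h^2/4\ge Q_2$, because $\langle a',v\rangle\le0$.

(ii) *The minimizer of $f_v$ is $(v,0)$.* At $x=(v,0)$, delete $Q_1$. The maximizer is $(-\mu v,0)$, where $Q_1=Q_2=0$. Hence $\nabla f_v(v,0)=0$.

(iii) *For $i\ne j$, $|\nabla f_{\rho e_j}(\rho e_i,0)|=\sqrt2\mu\rho$.* At this point it is optimal to set $b'$, and all coordinates of $a'$ other than $a'_j$, to zero. What remains is $-(a_j')^2/(2\ell)-(L\rho/\ell)\max\{0,\mu\rho+a'_j\}$. This increases for $a_j'<-\mu\rho$ and decreases on $(-\mu\rho,0]$. The gradient is thus $(\mu\rho(e_i-e_j),0)$.

By (i), all the $f_v$ and their convex combinations produce the same record.

*Step 2:* We must also match the current measurement. Write $f_i=f_{\rho e_i}$, and let $\bar x=(\bar a,\bar b)$ be a rest point for $\bar f=\frac1k\sum_if_i$. Consider the polytope of probability vectors $\lambda$ with $\sum_i\lambda_if_i(\bar x)=\bar f(\bar x)$. It contains the uniform vector, and each of its vertices has at most two nonzero entries. Choose a vertex minimizing $\sum_i\lambda_i\bar a_i^2$. This gives $i\ne j$ and $t\in[0,\frac12]$ with

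$$(1-t)f_i(\bar x)+tf_j(\bar x)=\bar f(\bar x),\qquad(1-t)\bar a_i^2+t\bar a_j^2\le|\bar a|^2/k.\tag{12}$$

By the intermediate value theorem, some $v$ on the quarter circle from $\rho e_i$ to $\rho e_j$ satisfies $f_v(\bar x)=\bar f(\bar x)$. So Lemma 8(b) applies both to $f_v$ and to $g=(1-t)f_i+tf_j$.

*Step 3:* If $|\bar a|\ge2\rho$, then $|\bar a-v|\ge\rho$, and $f_v$ proves the claim. Assume now that $|\bar a|<2\rho$.

If $t\ge k^{-1/3}$, then (12) gives $\bar a_i^2+\bar a_j^2\le4\rho^2k^{-2/3}$. Hence $|\bar a-v|\ge(1-2k^{-1/3})\rho$, and again $f_v$ proves the claim.

If $t<k^{-1/3}$, let $x_g$ minimize $g$ over $K$, and put $x'=(\rho e_i,0)\in K$. Strong convexity and the optimality of $x_g$ give $\mu|x'-x_g|^2\le\langle\nabla g(x'),x'-x_g\rangle$. By (ii) and (iii), $|x'-x_g|\le\sqrt2t\rho$. By (12), $|\bar a_i|\le\rho\sqrt{8/k}$. Therefore

$$|\bar x-x_g|\ge\rho-|\bar a_i|-\sqrt2t\rho\ge(1-5k^{-1/3})\rho.\qquad■$$

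### 4.3 The Exact Law

**Theorem 13. (Data Complexity)** Fix $0<\mu<L$ and $0<\nu<R$. Let $K=R\mathbb B\subset\mathbb R^n$ and $\nu_c=R(\kappa-1)/(\kappa+1)$.

(a) If $\nu>\nu_c$, then $n\le N(\nu,K)\le n+1$ for every $n$.

(b) If $\nu\le\nu_c$, then

$$\lim_{n\to\infty}N(\nu,K)^{1/n}=\frac{\kappa-1}{2\sqrt\kappa}\sqrt{\frac{R^2}{\nu^2}-1}.\tag{13}$$

The upper bounds are achieved by the DEES algorithm (11). □

*Proof: Step 1:* Note that $\nu_c^2=c^2R^2/(1+c^2)$. The upper bound in (a) is Lemma 11 with $M=1$, $q_1=0$, $\sigma=1$ and small $h$.

For the lower bound, let $|X|\le n-1$, and let $\bar x$ be a rest point for some $f\in\mathcal F_{\mu,L}$. The set $X\cup\{\bar x\}$ lies in a hyperplane $\langle u,x\rangle=\beta$ with $|u|=1$. The costs $f+t(\langle u,\cdot\rangle-\beta)$ agree with $f$ on this set, and their minimizers over $K$ tend to $\mp Ru$ as $t\to\pm\infty$. By Lemma 8(b) the accuracy is at least $R>\nu$.

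*Step 2:* For the upper bound in (b), let $1/\sigma_0$ be the right side of (13). Then $\sigma_0\le1$ and $\nu^2=c^2\sigma_0^2R^2/(1+c^2\sigma_0^2)$. Fix $\sigma\in(0,\sigma_0)$. Choose $h>0$ so that $\nu$ satisfies the inequality of Lemma 11, and choose $\zeta\in(0,1)$ with $8\zeta R^2<h^2$. None of these numbers depends on $n$.

For a unit vector $u$, the ball of radius $\sigma$ about $\sqrt{1-\sigma^2}\,u$ contains the spherical cap of angular radius $\arcsin\sigma$ about $u$. The area of this cap is at least that of its base disc, so its normalized measure is at least $\sigma^{n-1}/(2n)$. The unit sphere has a $\zeta$-net with at most $(3/\zeta)^n$ points. Draw

$$M_0=\lfloor2n^2\sigma^{1-n}\ln(3/\zeta)\rfloor+1$$

independent uniform unit vectors. By a union bound, the corresponding balls cover the net with positive probability. Fix such a choice.

Let the $q_j$ be the centers of these balls multiplied by each of the radii $0,\zeta R,\dots,\lfloor1/\zeta\rfloor\zeta R$. They lie in $\operatorname{int}K$, and each $x\in K$ is within $\sigma|x|+2\zeta R$ of one of them. This implies (8). Hence $N\le(n+1)(1+1/\zeta)M_0$, and $\limsup N^{1/n}\le1/\sigma$. Let $\sigma\uparrow\sigma_0$.

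*Step 3:* For the lower bound in (b), fix $\rho\in(\nu,R)$ and $k$ with $(1-5k^{-1/3})\rho>\nu$. Suppose that $n>k$ and

$$|X|<\big(c\sqrt{R^2-\rho^2}/\rho\big)^{n-k}.$$

By comparison of volumes in $\mathbb R^{n-k}$, the balls of radius $\rho/c$ about the $b$-components of the samples miss some $b_0$ with $|b_0|^2\le R^2-\rho^2$. Then $\rho\mathbb B\times\{b_0\}\subset K$, and Lemma 12 rules out accuracy $\nu$. Hence $\liminf N^{1/n}\ge c\sqrt{R^2-\rho^2}/\rho$. Let $\rho\downarrow\nu$. ■

**Corollary 14.** Fix $0<\mu<L$. Let $K_n\subset\mathbb R^n$ be convex bodies with inradius $r_n$ and the same volume as $R_n\mathbb B$. If $\nu_n/r_n\to0$ and $\ln(R_n/\nu_n)=o(n)$, then

$$N(\nu_n,K_n)^{1/n}=(1+o(1))\,\frac{\kappa-1}{2\sqrt\kappa}\,\frac{R_n}{\nu_n}.$$

□

*Proof:* Center an inball at the origin and fix $\theta\in(0,1)$. Put $h'=\theta^2\nu_n/c$. By Rogers and Zong (1997), $K_n$ is covered by at most

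$$(n\ln n+n\ln\ln n+5n)\,\frac{\operatorname{vol}(K_n+h'\mathbb B)}{\operatorname{vol}(h'\mathbb B)}$$

balls of radius $h'$. The volume ratio is at most $((1+h'/r_n)R_n/h')^n$. Project the centers onto $K_n$ and move them slightly into its interior. Lemma 11, with $\sigma=0$ and $h=h'/\theta$, gives $\limsup N^{1/n}\nu_n/R_n\le c/\theta^2$.

Conversely, put $\rho=\nu_n/\theta$ and fix $k$ with $1-5k^{-1/3}>\theta$. For large $n$, the body $K'=(1-\rho/r_n)K_n$ satisfies $K'+\rho\mathbb B\subset K_n$. Among convex bodies of given volume, the ball minimizes the mean volume of $(n-k)$-dimensional projections (Aleksandrov's inequality; Schneider, 2014). So some such projection of $K'$ has at least the volume of an $(n-k)$-ball of radius $(1-\rho/r_n)R_n$. The argument of Step 3 above then gives $N\ge(c(1-\rho/r_n)R_n/\rho)^{n-k}$. Thus $\liminf N^{1/n}\nu_n/R_n\ge c\theta$. Let $\theta\uparrow1$. ■

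**Remark 15.** The ratio $\nu_c/R$ is the classical contraction factor of one gradient step (Nesterov, 2004). Theorem 13 shows that any fixed improvement on it needs exponentially many samples. For $\kappa=9$, any accuracy above $0.8R$ takes at most $n+1$ samples, while accuracy $R/2$ takes $(4/\sqrt3+o(1))^n$. Algorithm (11) ignores the current measurement, and the lower bound allows it, so this measurement does not change the exponential rate. □

## 5. CONCLUSION

For static maps, the worst-case accuracy of dither-free extremum seeking is governed by how well the recorded samples cover the feasible set. With a dense record and adapted regressors, the original DEES learning law achieves global practical convergence for all gains. For smooth strongly convex costs on a ball, the required record changes from linear to exponential size at an explicit accuracy, and its exponential rate is (13). That law assumes exact samples placed in advance, and the algorithm attaining it uses the learning law in (11) with a slow optimizer. We leave open the corresponding laws for noisy records and for records refreshed during operation.
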